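# Re-keying Distributed Quantum Learning under Attack: A Quadratic Trade-off between Classical Key Length and Quantum Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed quantum learning (DQL) needs fresh keys to protect model traffic. Quantum key distribution (QKD) supplies them, but standard unconditional authentication spends pre-shared key in every failed session, so a persistent attacker can exhaust it. We determine, up to logarithmic terms, how much key is needed to survive $T$ attacked sessions of $r$ messages each, when a classical key is the only secret kept between failed sessions. Sessions are sequential, endpoints are trusted, undisturbed quantum links are noiseless, and the adversary is unbounded. (i) We construct a protocol whose key has $O((T/r^2+\log(1/\varepsilon))\lambda)$ bits and is never updated. Here $\varepsilon$ is the total security error, and $\lambda$ is logarithmic in $1/\varepsilon$ and the system parameters. A threat-adaptive version has a polylogarithmic key even if every session may be attacked. It starts with eight messages per session and uses $O(\sqrt f\log f)$ after $f\ge2$ failures. (ii) We prove that every protocol that keeps only its key and a public record between failed sessions needs $\Omega(T/r^2)$ key bits. The lower bound rests on a dimension-free theorem about sequential prediction from quantum data.

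## I. Introduction

In DQL, a server and many quantum devices exchange model parameters over a long sequence of global rounds. The links must remain private, authentic and available throughout, including after periods of attack. The cost of this protection should depend on the threat that the system actually meets.

### A. Motivation: The Cost of a Failed Session

Pokharel, Shaon, Morris and Nguyen [1] pursue this goal with post-quantum cryptography (PQC), raising the signing and re-keying rates when a detector reports an attack. They argue that even mature QKD will need a robust authentication method, and they point to PQC signatures for that role.

The unconditional alternative is Wegman–Carter authentication [2]. Its weakness is *key exhaustion*. A successful QKD session replaces the key that it spends, while a failed session does not. Surviving $T$ forced failures therefore takes a key whose length is at least linear in $T$. Damgård, Fehr, Salvail and Schaffner [3] identified this as a drawback of all QKD schemes then known for unrestricted adversaries, and removed it by bounding the adversary's quantum storage.

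***We ask how much secret key an attack must cost when the adversary is not restricted.*** In our model, the answer is $1/r^2$ bits per attack, up to logarithmic terms. A system can therefore answer a growing threat by lengthening its handshake while keeping the same short key.

### B. Related Work

*1) Authentication for QKD:* Refinements of Wegman–Carter authentication lower the key spent per session [4], [5]. Other designs resist exhaustion through computational assumptions [6], [7] or bounded quantum storage [3]. *The unconditional schemes among these still spend key in every failed session.*

*2) Key recycling:* Bennett, Brassard and Breidbart [8] proposed reusing a key when a quantum transmission arrives undisturbed. Fehr and Salvail [9] and Portmann [10] proved that the whole key can be reused after acceptance. *These schemes replace part of the key after rejection.*

*3) Impossibility results:* Qian and Zhandry [11] give impersonation attacks on parties with quantum secrets who communicate classically. Lo [12] and Buhrman, Christandl and Schaffner [13] rule out ideal two-party computation of equality. Our handshake is consistent with these results, since it is private only for a random secret and leaks that secret with small probability. *These works give no trade-off between key length and quantum interaction.*

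*4) Borrowed techniques:* Our handshake is a form of amplitude amplification [14]. It is related to the low-information protocol for AND associated with Jain, Radhakrishnan and Sen [15], and was suggested by the result that amplification can fail when one of its operations is withheld [16]. Running key exchange before authentication follows [17], and our nonces follow [18]. See [19] for authentication and message timing in QKD proofs. The lower bound adapts the round-by-round argument of [15]. Our prediction theorem is a quantum counterpart of classical bounds on cumulative Bayesian risk [20].

### C. Key Contributions

- We construct an authenticated key exchange in which a fixed classical key of $O((T/r^2+\log(1/\varepsilon))\lambda)$ bits survives $T$ attacks. It needs no pre-shared entanglement and no quantum memory between sessions (Theorem 1).
- We show that a learner receiving adaptively chosen quantum states, indexed by a secret $K$, can maintain a classical posterior whose total expected squared Hellinger error is $O(H(K))$ (Theorem 2).
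- We deduce that $T\le 2^{17}kr^2$ for every protocol that keeps only a $k$-bit classical key and a public record between failed sessions (Theorem 3). The construction is optimal in this class up to logarithmic terms.

## II. System Model

### A. Baseline Re-keying Framework

A server $A$ and a device $B$ share a classical key $K$ with at most $2^k$ possible values. They run sessions $j=1,\dots,N$ in sequence, for example one per global training round, and both know $j$. A session has at most $r$ alternating messages, which may be quantum. After padding with empty messages, $A$ sends first and $B$ sends last. Each party ends the session by rejecting, or by accepting with an $m$-bit session key. All systems are finite-dimensional.

**Assumption 1 (Trusted endpoints and link).** *Honest operations are exact and private, and an undisturbed link is noiseless.*

Link noise is a special case of an attack, so it affects availability and not security.

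### B. Threat Model

The adversary has unlimited computation and quantum memory, and is initially independent of $K$. It carries every message and may keep, change or forge any of them. Within a session it schedules the parties as it likes, and it may leave a party unstarted. It may end the session at any time, and unfinished parties then reject. After each session it receives both parties' outputs. A session is *undisturbed* if the adversary simply forwards all messages.

**Definition.** Let $T\le N$ and $0<\varepsilon\le1/4$. A protocol is *$(T,\varepsilon)$-resilient* if the following hold for every adversary.

1. *Availability.* For each $j$, if the adversary disturbs fewer than $T$ earlier sessions and leaves session $j$ undisturbed, both parties accept it with probability at least $1-\varepsilon$.
2. *Authenticity.* With probability at least $1-\varepsilon$, no party ever accepts a session in which the other was not started.
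3. *Secrecy.* The adversary's final state is within trace distance $\varepsilon$ of its state in an ideal experiment. In that experiment, each session draws one fresh uniform string, which replaces the key of every accepting party.

Only the lower bound uses the next assumption.

**Assumption 2 (The key is the only stored secret).** *Until either party first accepts, the parties carry between sessions only $K$ and a classical record known to the adversary.*

This allows counters, pointers into a key pool, public threat statistics, and arbitrary re-keying after a success. Standard authenticated QKD satisfies it, as does our protocol.

## III. Design of Threat-Adaptive Re-keying

### A. Framework Overview

A session has three stages.

1. *Exchange.* The parties run QKD without authentication. Each derives a session secret from $K$, its own transcript, and a pad taken from its QKD output.
2. *Gate.* They run amplitude amplification, with each supplying one of the two reflections. The gate opens with certainty when their secrets agree.
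3. *Confirm.* They exchange classical tags, but only if the gate has opened.

If the first stage succeeds with intact classical messages, the pad hides $K$ completely. Otherwise the two secrets are essentially independent, and the gate exposes one of them with probability only $O(1/r^2)$.

### B. Primitives

*QKD.* We use the entanglement-based protocol of [21, Part I], with $A$'s classical messages merged into one. For output length $\ell$ and error $\varepsilon_Q$, it has four messages of size polynomial in $\ell$ and $\log(1/\varepsilon_Q)$:

- $A$ sends qubits, and $B$ acknowledges receipt.
- $A$ sends classical data, and $B$ replies "pass" or "fail".

An undisturbed run passes and gives equal outputs. If the three classical messages are authentic, then for every attack the subnormalized state on "pass" is within $\varepsilon_Q$ of the state in which one fresh uniform string replaces both outputs.

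Fix an odd prime $q>N$ and take $\varepsilon_Q=1/q$. We read the output as a pair $(z,\kappa)\in\mathbb F_q^4\times\{0,1\}^m$. Each coordinate of $z$ is a block of $\lceil2\log_2q\rceil$ bits reduced modulo $q$, so the total error is $O(1/q)$.

*Keyed function.* Identify $\mathbb F_{q^4}$ with $\mathbb F_q^4$. The key is $K=(g,h)$, where $g\in\mathbb F_q$ is uniform and $h$ is a uniform polynomial of degree at most $t+1$ over $\mathbb F_{q^4}$. For a transcript $s\in\mathbb F_q^L$, put
$$G_K(j,s)=h\Big(j,\ \sum_{i=1}^L s_ig^i,\ 0,\ 0\Big).$$
The key has at most $(4t+9)\lceil\log_2q\rceil$ bits.

*Gate states.* Let $R$ and $M$ be $q$-dimensional registers. For $u,v\in\mathbb F_q$, define the unit vectors
$$\phi=\frac1{\sqrt q}\sum_{a\in\mathbb F_q}e^{2\pi i(ua^2+va)/q}|a\rangle,\qquad \Phi=\frac1{\sqrt q}\sum_{a\in\mathbb F_q}|a\rangle_R|a\rangle_M,$$
$$\gamma=\bar\phi\otimes\phi,\qquad \chi=\frac{\sqrt q\,\Phi-\gamma}{\sqrt{q-1}}.$$
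The vector $\chi$ is maximally entangled between $\bar\phi^\perp$ and $\phi^\perp$. For a gate of length $n$, set
$$\delta=\frac{\pi}{4n+2},\qquad \xi=\cos\delta\,\chi+\sin\delta\,\gamma,\qquad \Pi=\chi\chi^\dagger+\gamma\gamma^\dagger .$$
Note that $1/(9n^2)\le\sin^2\delta\le1/n^2$.

### C. Adaptive Security Levels

The threat level is the number $f$ of sessions that $A$ has rejected so far. A *schedule* is a sequence of positive integers $n(0),\dots,n(T-1)$. Write
$$n_*=\max_f n(f),\qquad \beta=\sum_{f<T}n(f)^{-2}.$$

**Algorithm 1: Session $j$**

1. If $f\ge T$, then $A$ rejects. Otherwise it sets $n=n(f)$.
2. *Exchange.* The parties run QKD. Each classical message carries a fresh uniform nonce in $\mathbb F_q$, and $A$'s classical message also carries $n$. Device $B$ replies "fail" if $n>n_*$. A party rejects on "fail" or on a malformed message.
3. Each remaining party encodes the three classical messages, as it saw them, injectively as $s\in\mathbb F_q^L$. With its own QKD output $(z,\kappa)$, it computes
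$$c=(u,v,\tau_1,\tau_2)=G_K(j,s)+z.$$
4. *Gate.* Server $A$ prepares $\xi$ on $RM$. The following steps are repeated $n$ times.
   - $A$ sends $M$.
   - $B$ applies $I-2\phi\phi^\dagger$ and returns $M$.
   - $A$ measures $\{\Pi,I-\Pi\}$. It rejects on the second outcome, and otherwise applies $2\xi\xi^\dagger-I$.
5. $A$ measures $\{\gamma\gamma^\dagger,I-\gamma\gamma^\dagger\}$. On the first outcome the gate is *open*. On the second it is *closed*, and $A$ rejects.
6. *Confirm.* $A$ sends $\tau_1$. If it equals $B$'s own value, $B$ sends $\tau_2$ and accepts with $\kappa$. If that equals $A$'s own value, $A$ accepts with $\kappa$. A failed comparison causes rejection.
7. The parties erase everything except $K$, $j$ and the updated count $f$.

A session has $2n+6$ messages.

## IV. Security Analysis

### A. Lemmas for the Construction

The first three lemmas concern Steps 4–6. Throughout, $q\ge9n_*^2$ and all implied constants are absolute.

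**Lemma 1.** *If the parties hold the same $c$ and are not disturbed, both accept.*

*Proof.* See Appendix A.

**Lemma 2.** *Let an adversary interact with $A$ alone, where $c$ is uniform and initially independent of the adversary. Let $\omega_c$ be the final joint state of the adversary and $A$'s decision. There are normalized states $\omega^\circ$ and $\omega'_c$, in which $A$ rejects and with $\omega^\circ$ independent of $c$, such that*
$$\mathbb E_c\big\|\omega_c-\cos^2\!\delta\;\omega^\circ-\sin^2\!\delta\;\omega'_c\big\|_1=O(n/\sqrt q).$$

*Proof.* See Appendix B.

The adversary handles the register $M$ a total of $n$ times, but the leakage probability $\sin^2\delta$ is paid only once.

**Lemma 3.** *Let an adversary interact with $B$, whose $c$ is uniform and initially independent of the adversary. Replace $B$ by an idle device that returns $M$ unchanged and always rejects. The joint state of $c$, the adversary and $B$'s decision changes by $O(n_*/\sqrt q)$ in trace distance.*

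*Proof.* See Appendix C.

**Theorem 1.** *Let Assumption 1 hold. Fix $T\le N$, $m$, $\varepsilon$ and a schedule, and put $\lambda=\log(Nmn_*/\varepsilon)$. There are choices of $q$ and $t$, with $\log q=O(\lambda)$, for which Algorithm 1 is $(T,\varepsilon)$-resilient and*
$$k=O\big((\beta+\log(1/\varepsilon))\,\lambda\big).$$

*Proof.* See Appendix D.

### B. Lemmas for the Lower Bound

An attacker faces two conflicting needs. Its observations may be useless until many are measured together, so it should store them. It also needs classical knowledge of $K$ to choose its next probe, so it should measure them. The next lemmas show that it can meet both needs at a constant-factor cost.

Entropies are in nats. For a distribution $\mu$ and a family of states $\rho=(\rho_x)$, define
$$V(\mu,\rho)=\tfrac12\,\mathbb E\,\big\|\sqrt{\rho_x}-\sqrt{\rho_{x'}}\big\|_2^2=1-\mathbb E\operatorname{Tr}\sqrt{\rho_x}\sqrt{\rho_{x'}},$$
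where $x$ and $x'$ are independent samples from $\mu$.

An *ensemble* consists of $K\sim\mu$ and a memory $E$ in state $\eta_K$. Put $\eta=\sum_x\mu(x)\eta_x$ and restrict $E$ to its support. The pretty good measurement [22] has effects $\mu(x)\eta^{-1/2}\eta_x\eta^{-1/2}$. The joint law of $K$ and its outcome $\tilde K$ is
$$Q(x,x')=\mu(x)\mu(x')\operatorname{Tr}\big(\eta_x\eta^{-1/2}\eta_{x'}\eta^{-1/2}\big).$$
This law is symmetric, and both marginals equal $\mu$.

**Lemma 4.** *Suppose that $EM$ is in state $\eta_x\otimes\rho_x$ when $K=x$. Then*
$$\mathbb E_Q\operatorname{Tr}\sqrt{\rho_K}\sqrt{\rho_{\tilde K}}\ \ge\ e^{-I(K:M|E)}.$$

*Proof.* See Appendix E.

The *potential* of an ensemble is
$$\Psi=H(K)+H(K|E)\in[0,\,2H(K)].$$
A measurement $\{\Lambda_y\}$ on $E$, performed with Kraus operators $\sqrt{\Lambda_y}$, gives a posterior ensemble for each outcome. An ensemble is *stable* if no measurement lowers its expected potential.

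**Lemma 5.** *Every ensemble has a measurement that does not increase the expected potential and whose posterior ensembles are all stable. For a stable ensemble and any $M$ as in Lemma 4,*
$$I(K:M|E)\ge2^{-11}\,V(\mu,\rho).$$

*Proof.* See Appendix F.

Now fix one session of a protocol satisfying Assumption 2, and fix the public record. Purify each party, so that it acts by isometries controlled on a key register. A *mixed* party starts that register in $\sum_x\sqrt{\mu(x)}|x\rangle$. The adversary can run a mixed party itself.

A *probe* chooses $i\in\{1,\dots,r\}$ uniformly and starts only the real party that sends message $i$. The adversary plays the other role as a mixed party, stops on receiving message $i$, and keeps all its registers. Let $\rho_x^i$ be their state when $K=x$, and put
$$\rho_x=\frac1r\sum_{i=1}^r|i\rangle\langle i|\otimes\rho^i_x.$$

**Lemma 6.** *Let $p(x,x)$ be the probability that $A$ accepts when both parties have key $x$. Let $p(x,\mu)$ be that probability when $B$ is mixed. Then*
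$$\mathbb E_{x\sim\mu}\big[p(x,x)-p(x,\mu)\big]\le r\sqrt{8V(\mu,\rho)}.$$

*Proof.* See Appendix G.

**Theorem 2.** *Let $K$ be a finite random variable. A learner, who knows the model, has a classical history $Y$ and a quantum memory $E$, both initially empty. Step $j$ proceeds as follows.*

1. *The learner measures $E$, keeps the post-measurement state, and appends the outcome to $Y$. Let $\mu_j$ be the law of $K$ given $Y$.*
2. *A family $\rho_j=(\rho_{j,x})$ is determined by $Y$. A system in state $\rho_{j,K}$, independent of $E$ given $K$ and $Y$, is added to $E$.*
3. *Any further classical data may be appended to $Y$.*

*The learner can choose its measurements so that, for any number of steps,*
$$\sum_j\mathbb E\,V(\mu_j,\rho_j)\le2^{12}H(K).$$

*Proof.* See Appendix H.

**Theorem 3.** *Let Assumptions 1 and 2 hold. If a protocol with a $k$-bit key and $r$ messages per session has the availability and authenticity properties of $(T,\varepsilon)$-resilience, with $\varepsilon\le1/4$, then*
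$$T\le2^{17}kr^2 .$$

*Proof.* See Appendix I.

### C. The Trade-off

**Corollary 1.** *Let $r\ge8$ be even. Under Assumptions 1 and 2, the shortest key of a $(T,\varepsilon)$-resilient protocol with $r$ messages per session satisfies*
$$2^{-17}\frac{T}{r^2}\ \le\ k\ \le\ O\Big(\Big(\frac T{r^2}+\log\frac1\varepsilon\Big)\log\frac{Nmr}\varepsilon\Big).$$

*Proof.* Use Theorem 3, and Theorem 1 with $n(f)=(r-6)/2\ge r/8$. ∎

**Corollary 2.** *Under Assumption 1, there is an $(N,\varepsilon)$-resilient protocol with a fixed key of $O(\log(1/\varepsilon)\log(Nm/\varepsilon))$ bits. After $f$ failures, its sessions have $2\lceil\sqrt{f+1}\,\log_2(f+2)\rceil+6$ messages.*

*Proof.* Take $n(f)=\lceil\sqrt{f+1}\,\log_2(f+2)\rceil$ in Theorem 1. Then $\beta\le\sum_{i\ge1}1/(i\log_2^2(i+1))<2$. ∎

**Table I: Session length under the schedule of Corollary 2**

| Earlier failures $f$ | 0 | 10 | $10^3$ | $10^6$ |
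|---|---|---|---|---|
| Messages per session | 8 | 30 | 638 | 39,870 |

**Remark 1.** The adaptive protocol needs no threat classifier, because its own rejections account for the sessions that can leak. Under Assumption 2, Theorem 3 shows that square-root growth is unavoidable for a polylogarithmic key, up to logarithmic factors.

**Remark 2.** In a DQL system with $U$ devices, give each link an independent key. Use each session key as one-time pads and one-time authentication keys [2] for that round's model traffic. Up to error $U\varepsilon$ plus the forgery probabilities of the tags, a network adversary can then only observe the traffic pattern and suppress messages. Its effect on training is reduced to device dropout. Compromised devices are outside this guarantee.

**Remark 3.** Theorem 3 also shows where PQC or a similar assumption is needed. If $T>2^{17}kr^2$, a protocol satisfying Assumption 2 can be resilient only against a restricted adversary. The attack that proves this need not be efficient.

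## V. Conclusion

A short classical key can support unconditionally secure re-keying through many more attacks than it has bits. Among protocols that store no other secret between failed sessions, the optimal key length is $T/r^2$ up to logarithmic terms. The gate requires repeated coherent round trips, and we have not analyzed its availability on noisy hardware. The logarithmic gap in Corollary 1 is not closed here. The lower bound does not cover entangled keys or private memory retained from failed sessions.

## Appendix: Detailed Derivations

### A. Proof of Lemma 1

The device's reflection fixes $\chi$ and negates $\gamma$. The state therefore stays in the range of $\Pi$, and $\cos\theta\,\chi+\sin\theta\,\gamma$ moves to angle $-\theta$. Reflection about $\xi$ then moves it to angle $\theta+2\delta$. After $n$ iterations the angle is $(2n+1)\delta=\pi/2$. The gate opens and the tags agree. ∎

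### B. Proof of Lemma 2

The tag $\tau_2$ is uniform and is unused before $A$'s last comparison. Replacing that comparison by rejection costs $O(1/q)$.

Give the adversary the gate outcome $o\in\{1,\dots,n,\text{closed},\text{open}\}$, where $o=i$ means that the $i$th test of $\Pi$ failed. Everything after the gate is a channel on $o$ and the adversary's memory $E$. This channel depends on $c$ only when $o=\text{open}$. It therefore suffices to decompose the state $\omega_\phi$ of $(o,E)$, using an $\omega^\circ$ that gives no weight to "open".

Purify the adversary. It starts in a unit vector $e_0$ and applies an isometry $W_i$ to $ME$ in iteration $i$. An adversary that stops early can be treated as returning fixed states and ignoring what follows. Put
$$w_i=q^{-1}\operatorname{Tr}_MW_i,\qquad e_i=w_ie_{i-1},\qquad W_i^\circ=W_i-I\otimes w_i,\qquad \Delta_i=\langle\phi|W_i|\phi\rangle-w_i .$$
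Only $\Delta_i$ depends on $\phi$. The projection of $W_i(\Phi\otimes e_{i-1})$ onto $\Phi\otimes E$ is $\Phi\otimes e_i$, so
$$\|W_i^\circ(\Phi\otimes e_{i-1})\|^2=\|e_{i-1}\|^2-\|e_i\|^2. \tag{1}$$
In particular, $\|e_i\|\le1$.

*Step 1: A passed test reveals almost nothing.* Let $X_{ab}=\langle a|W_i|b\rangle e_{i-1}$, so that $\sum_{a,b}\|X_{ab}\|^2\le q$. Then
$$\Delta_ie_{i-1}=\frac1q\sum_{a\ne b}e^{2\pi i(u(b^2-a^2)+v(b-a))/q}X_{ab}.$$
Since $q$ is odd, the map $(a,b)\mapsto(b^2-a^2,b-a)$ is injective on pairs with $a\neq b$. Orthogonality of characters gives
$$\mathbb E\|\Delta_ie_{i-1}\|^2\le1/q. \tag{2}$$

For any operator $X$ on $M$, we have $\langle\chi|X|\gamma\rangle=\langle\gamma|X|\chi\rangle=0$ and
$$\langle\gamma|X|\gamma\rangle=\langle\phi|X|\phi\rangle,\qquad \langle\chi|X|\chi\rangle=\frac{\operatorname{Tr}X-\langle\phi|X|\phi\rangle}{q-1}.$$
Hence
$$\Pi W_i(\xi\otimes e_{i-1})=\xi\otimes e_i+d_i,\qquad d_i=\Big(\sin\delta\,\gamma-\frac{\cos\delta}{q-1}\chi\Big)\otimes\Delta_ie_{i-1}. \tag{3}$$
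By (2), $\mathbb E\|d_i\|^2\le1/q$.

*Step 2: Accumulating the errors.* Let $S=2\xi\xi^\dagger-I$. Iteration $i$ acts on the surviving branch by the isometry
$$\psi\mapsto S\Pi W_i\psi\ \oplus\ (I-\Pi)W_i\psi .$$
By (3), it maps $\xi\otimes e_{i-1}$ to within $\sqrt2\|d_i\|$ of $(\xi\otimes e_i)\oplus W_i^\circ(\xi\otimes e_{i-1})$. Later iterations are isometries, so these errors add. The vector after iteration $n$ is therefore within $d=\sqrt2\sum_i\|d_i\|$ of
$$(\xi\otimes e_n)\ \oplus\ \bigoplus_{i=1}^nW_i^\circ(\xi\otimes e_{i-1}), \tag{4}$$
and $\mathbb Ed^2\le2n^2/q$.

Let $\tilde\omega_\phi$ be obtained from (4) by measuring $o$ and tracing out $RM$. Then $\|\omega_\phi-\tilde\omega_\phi\|_1\le d(2+d)$.

*Step 3: Extracting a key-independent part.* Since $\sin^2\delta\ge1/q$, the marginal of $\xi$ on $M$ satisfies
$$\xi_M=\cos^2\!\delta\,\frac{I-\phi\phi^\dagger}{q-1}+\sin^2\!\delta\,\phi\phi^\dagger\ \succeq\ \cos^2\!\delta\,\frac Iq .$$
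The block $o=i$ of $\tilde\omega_\phi$ is the image of $\xi_M$ under a completely positive map that does not depend on $\phi$. The block "closed" is $\cos^2\!\delta\,e_ne_n^\dagger$. Thus $\tilde\omega_\phi\succeq\cos^2\!\delta\,\omega^\circ$, where
$$\omega^\circ=|\text{closed}\rangle\langle\text{closed}|\otimes e_ne_n^\dagger+\sum_{i=1}^n|i\rangle\langle i|\otimes\operatorname{Tr}_M\Big[W_i^\circ\Big(\frac Iq\otimes e_{i-1}e_{i-1}^\dagger\Big)W_i^{\circ\dagger}\Big].$$
This operator does not depend on $c$, and its trace telescopes to $1$ by (1).

The remainder $\tilde\omega_\phi-\cos^2\!\delta\,\omega^\circ$ is positive, and its trace is within $d(2+d)$ of $\sin^2\delta$. Let $\omega'_c$ be its normalization, or any state if it vanishes. The total error is at most $2d(2+d)$, whose mean is $O(n/\sqrt q)$. ∎

### C. Proof of Lemma 3

We use the hybrid argument of [23]. Purify the adversary, and let $\psi_i$ be the state just before the $i$th reflection when all reflections are replaced by the identity. It does not depend on $c$.

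Averaging over $v$ gives $\mathbb E\,\phi\phi^\dagger=I/q$, so $\mathbb E\|\phi\phi^\dagger\psi_i\|\le q^{-1/2}$. Restoring the reflections changes the final vector by at most $2\sum_i\|\phi\phi^\dagger\psi_i\|$, whose mean is at most $2n_*/\sqrt q$.

The tag $\tau_1$ is uniform and is unused before $B$'s comparison. That comparison therefore succeeds with probability at most $1/q$. ∎

### D. Proof of Theorem 1

By Lemma 1, an undisturbed session succeeds whenever $f<T$. As long as fewer than $T$ sessions have been disturbed, only those sessions have been rejected. This proves availability.

Call a session *matched* if its three classical QKD messages are each delivered unchanged after being sent, and the flag is "pass". This is decided by the time $A$ reaches Step 3. Both parties take part in a matched session.

**Reference states.** A *leak list* $\mathcal L$ is a set of equations $G_K(i,s)=y$ with distinct session numbers $i$. To *draw $K$ from $\mathcal L$* is to choose $g$ uniformly, and then choose $h$ uniformly among the solutions.

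The values of a uniform $h$ at any $t+2$ distinct points are independent and uniform. This gives a *deletion rule* for systems of at most $t+2$ equations at distinct points. An equation whose right side is uniform and independent of all other data can be omitted without changing the joint state of $K$ and those data.

A *reference state* is a possibly subnormalized state of $K$, a classical history and the adversary. The history contains a leak list for earlier sessions. Given the history, $K$ is drawn from that list independently of the adversary. The initial state is a reference state with an empty list.

**Claim.** Let $\alpha=O(n_*/\sqrt q+L/q)$. Session $j$ maps a reference state with $|\mathcal L|\le t$ to within trace distance $\alpha$ of a reference state with the following properties. New bookkeeping registers are ignored in this comparison.

- (a) No party accepts if the session is unmatched.
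- (b) All accepted outputs equal one fresh uniform string.
- (c) The list can grow only if the session is unmatched and $A$ reaches Step 3. It then grows by one equation, with probability $\sin^2\delta$ conditional on the preceding history.

*Step 1: Postponing the key.* Consider a modified session. The secrets $c_A,c_B$ are uniform. They are equal if the session is matched, and independent otherwise. At the end, $K$ is drawn from $\mathcal L$ together with the equations
$$G_K(j,s_P)=c_P-z_P$$
for the parties $P$ that reached Step 3. If the two evaluation points coincide for the chosen $g$, the equation of $B$ is ignored.

By lazy sampling of $h$, this session agrees with the real one unless both parties reach Step 3 and one of three events occurs. We bound them in the modified session.

1. The session is unmatched and $s_A=s_B$. Some message was then received, with the correct nonce, before it was sent. This has probability at most $3/q$.
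2. The transcripts differ but give the same evaluation point. Since $g$ is drawn last, this has probability at most $L/q$.
3. The session is matched and $z_A\ne z_B$. This has probability $O(1/q)$ by Step 2 below.

*Step 2: Matched sessions.* In the modified session, the gate and the tags use neither $z$ nor $\kappa$, so they can be regarded as part of an attack on QKD. Stop this attack if it delivers a classical QKD message early or altered. The result is an attack with authentic classical messages, and it has the same subnormalized state on the matched event.

Up to error $O(1/q)$, both parties therefore hold one uniform pair $(z,\kappa)$ that is independent of everything else. The two equations coincide and have right side $c_A-z$, which is uniform and independent of the remaining data. The deletion rule removes this equation, and (b) holds.

*Step 3: Unmatched sessions.* The state on the unmatched event is unchanged if $c_A$ and $c_B$ are made independent in all cases. Apply Lemma 3 to that experiment, regarding $A$ and both parties' QKD steps as part of the adversary. Then restrict to the unmatched event. At cost $O(n_*/\sqrt q)$, device $B$ is idle and rejects. Since $c_B$ is now unused, its equation can be deleted.

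If $A$ does not reach Step 3 of the algorithm, it rejects and contributes no equation. Otherwise, condition on the classical history at that moment. The secret $c_A$ is uniform and independent of the adversary and of $B$. Apply Lemma 2, regarding $B$ as part of the adversary. At cost $O(n_*/\sqrt q)$, server $A$ rejects and the state splits into two branches, which we record in the history.

- With probability $\cos^2\delta$, the remaining state is independent of $c_A$. We delete $A$'s equation.
- With probability $\sin^2\delta$, we append that equation to $\mathcal L$.

In both branches $K$ is drawn from the resulting list, independently of everything else. This proves the claim.

**Conclusion.** Apply the claim $N$ times, discarding a branch when its list reaches length $t+1$. The server rejects every unmatched session, so each value of $f$ gives at most one chance for the list to grow. That chance has conditional probability at most $n(f)^{-2}$. A union bound over sets of $t+1$ values of $f$ shows that the discarded weight is at most
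$$\frac{\beta^{t+1}}{(t+1)!}\le\Big(\frac{e\beta}{t+1}\Big)^{t+1}.$$
This is at most $\varepsilon/4$ for $t=\lceil2e\beta+\log_2(4/\varepsilon)\rceil$.

Since $L$ is polynomial in $m$ and $\log q$, there is an odd prime $q>\max\{N,9n_*^2\}$ with $N\alpha\le\varepsilon/4$ and $\log q=O(\lambda)$. The real final state is then within $\varepsilon/2$ of the final reference state. By (a), authenticity holds.

By (b), the replacement made in the ideal experiment leaves each reference state unchanged. The ideal final state is therefore within $\varepsilon/2$ of the same reference state, which proves secrecy. Finally, $k\le(4t+9)\lceil\log_2q\rceil$. ∎

### E. Proof of Lemma 4

Mix each $\eta_x$ with a little of $\eta$, and each $\rho_x$ with a little of the maximally mixed state. This leaves $\eta$ unchanged. By continuity, we may thus assume that all these states are positive definite.

Put $\omega=\sum_x\mu(x)\eta_x\otimes\rho_x$ and $J=I(K:M|E)$. Omitting identity factors,
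$$J=\sum_x\mu(x)\operatorname{Tr}\big[(\eta_x\otimes\rho_x)(\log\rho_x+\log\eta-\log\omega)\big].$$
The Peierls–Bogoliubov inequality states that $\operatorname{Tr}e^{\log\sigma+Z}\ge e^{\operatorname{Tr}\sigma Z}$ for a state $\sigma$ and Hermitian $Z$. Apply it with $\sigma=\eta_x\otimes\rho_x$ and $Z=\frac12(\log\omega-\log\eta-\log\rho_x)$. With Jensen's inequality, this gives
$$e^{-J/2}\le\sum_x\mu(x)\operatorname{Tr}\exp\big(\log\sqrt\omega-\log D+\log(\eta_x\otimes\sqrt{\rho_x})\big),$$
where $D=\sqrt\eta\otimes I$.

Lieb's triple-matrix inequality [24] states that, for positive definite $C$, $D$ and $X$,
$$\operatorname{Tr}e^{\log C-\log D+\log X}\le\operatorname{Tr}\big[C\,\mathcal T_D(X)\big],\qquad \mathcal T_D(X)=\int_0^\infty(D+s)^{-1}X(D+s)^{-1}\,ds.$$
Apply it to each term and set $X=\sum_x\mu(x)\eta_x\otimes\sqrt{\rho_x}$. Since $\|\sqrt\omega\|_2=1$, linearity and the Cauchy–Schwarz inequality give
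$$e^{-J/2}\le\operatorname{Tr}\big[\sqrt\omega\,\mathcal T_D(X)\big]\le\|\mathcal T_D(X)\|_2 .$$

In an eigenbasis of $D$ with eigenvalues $D_a$, the map $\mathcal T_D$ divides entry $(a,b)$ by the logarithmic mean of $D_a$ and $D_b$. That mean is at least $\sqrt{D_aD_b}$. Therefore
$$e^{-J}\le\|D^{-1/2}XD^{-1/2}\|_2^2=\sum_{x,x'}Q(x,x')\operatorname{Tr}\sqrt{\rho_x}\sqrt{\rho_{x'}}.\qquad∎$$

### F. Proof of Lemma 5

*Existence.* For $\Lambda\succeq0$, let $\psi(\Lambda)$ be $\operatorname{Tr}(\Lambda\eta)$ times the potential of the posterior ensemble for $\Lambda$, with $\psi(0)=0$. This function is continuous and positively homogeneous. Its graph over the density matrices is compact, so the convex hull of that graph is compact. Hence $\sum_y\psi(\Lambda_y)$ attains its minimum over finite measurements. Comparison with the trivial measurement shows that this minimum is at most $\Psi$.

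Two successive measurements form a single measurement, up to outcome-dependent unitaries that do not affect $\Psi$. Every posterior ensemble of a minimizer that occurs with positive probability is therefore stable.

*Cost of one measurement.* Let a measurement have outcome $Z$ and leave the memory $E'$. Realize it as the isometry $\sum_z\sqrt{\Lambda_z}\otimes|z\rangle$ followed by dephasing of $Z$.

Dephasing does not lower the entropy of the average state. It raises the entropy of the state for $K=x$ by at most $H(Z|K=x)$, because a projective measurement does not increase the expected entropy of the post-measurement state [25]. The Holevo information thus falls by at most $H(Z|K)$, that is,
$$H(K|E'Z)\le H(K|E)+H(Z|K).$$
Also $H(K|Z)=H(K)-H(Z)+H(Z|K)$. Adding these relations shows that, in a stable ensemble, every measurement satisfies
$$H(Z)\le2H(Z|K). \tag{5}$$

*Expansion.* Let $S$ be a set of keys with $s=\mu(S)\in(0,1/2]$. Group the effects of the pretty good measurement into the binary measurement $Z=\mathbf 1[\tilde K\in S]$. Write $h_2$ for binary entropy in nats. Then $H(Z)=h_2(s)$. Moreover, $Z$ differs from $\mathbf 1[K\in S]$ with probability $2Q(S\times S^c)$.

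If $Q(S\times S^c)\le s/32$, then
$$H(Z|K)\le h_2(s/16)\le\frac s{16}\ln\frac{16e}s<\frac s2\ln\frac1s\le\frac12h_2(s),$$
where the strict inequality uses $\ln(1/s)\ge\ln2$. This contradicts (5). Hence $Q(S\times S^c)\ge\mu(S)/32$ whenever $\mu(S)\le1/2$.

Cheeger's inequality [26] applies to a symmetric law $Q$ with marginals $\mu$. It states that if $Q(S\times S^c)\ge\theta\mu(S)$ whenever $\mu(S)\le1/2$, then every real function $F$ satisfies
$$\tfrac12\,\mathbb E_Q\big(F(K)-F(\tilde K)\big)^2\ge\tfrac{\theta^2}2\operatorname{Var}_\mu F .$$
Take $\theta=1/32$. Apply the inequality to each coordinate of $\sqrt{\rho_x}$ in an orthonormal basis of Hermitian matrices, and sum. This gives
$$1-\mathbb E_Q\operatorname{Tr}\sqrt{\rho_K}\sqrt{\rho_{\tilde K}}\ge2^{-11}V(\mu,\rho).$$
By Lemma 4, the left side is at most $1-e^{-I(K:M|E)}\le I(K:M|E)$. ∎

### G. Proof of Lemma 6

We follow the method of [15]. Fix $x$, and let $U_i$ be the isometry that produces message $i$. Consider three joint states just after that message is delivered:

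- $\sigma_i$, in which both parties are mixed;
- $\theta_i$, in which the sender has key $x$ and the receiver is mixed;
- $\psi_i$, in which both parties have key $x$.

The receiver's marginal is $\rho^i_x$ in $\theta_i$. In $\sigma_i$ it is $\bar\rho^i=\mathbb E_{x'\sim\mu}\rho^i_{x'}$, since the sender's key register is only a control. By Uhlmann's theorem, there is a unitary $P_i$ on the sender's remaining registers with
$$\|P_i\sigma_i-\theta_i\|=b_i,\qquad b_i^2=2-2\big\|\sqrt{\rho_x^i}\sqrt{\bar\rho^i}\big\|_1 .$$
Let $P_{-1}$ and $P_0$ be unitaries that map the initial mixed key registers of $A$ and $B$, respectively, to $|x\rangle$. Put $b_{-1}=b_0=0$. Then $\psi_0=P_0P_{-1}\sigma_0$.

The unitary $P_{i-2}$ commutes with $U_{i-1}$, since they act on different parties. Hence $U_iP_{i-2}\sigma_{i-1}$ is within $b_{i-2}$ of $\theta_i$, and so within $b_{i-2}+b_i$ of $P_i\sigma_i$. Also, $P_{i-1}$ commutes with $U_i$ and $P_i$. It follows that
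$$\|\psi_i-P_iP_{i-1}\sigma_i\|\le\|\psi_{i-1}-P_{i-1}P_{i-2}\sigma_{i-1}\|+b_{i-2}+b_i .$$

The vector $U_r\theta_{r-1}$ is the final state when $A$ has key $x$ and $B$ is mixed. It is within $b_{r-1}$ of $P_{r-1}\sigma_r$. Summing the recursion gives
$$\|\psi_r-P_rU_r\theta_{r-1}\|\le2\sum_{i=1}^rb_i .$$
Since $P_r$ acts only on $B$, we obtain $p(x,x)-p(x,\mu)\le2\sum_ib_i$.

The fidelity $\|\sqrt\rho\sqrt\sigma\|_1$ is concave in $\sigma$ and is at least $\operatorname{Tr}\sqrt\rho\sqrt\sigma$. Therefore
$$\frac1r\sum_i\mathbb E_xb_i^2\le\frac2r\sum_i\Big(1-\mathbb E_{x,x'}\operatorname{Tr}\sqrt{\rho^i_x}\sqrt{\rho^i_{x'}}\Big)=2V(\mu,\rho).$$
By the Cauchy–Schwarz inequality, $2\sum_i\mathbb E_xb_i\le2r\sqrt{2V(\mu,\rho)}$. ∎

### H. Proof of Theorem 2

At each step, the learner applies the measurement of Lemma 5 to its ensemble conditional on $Y$. Consider the expected potential
$$H(K|Y)+H(K|EY).$$
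It starts at $2H(K)$ and is nonnegative because $K$ is classical. The measurement does not increase it.

Adding the new system $M$ lowers it by $I(K:M|EY)$. The conditional ensembles are stable, so Lemma 5 shows that this decrease is at least $2^{-11}\,\mathbb EV(\mu_j,\rho_j)$. Appending classical data does not increase either conditional entropy. Summing over $j$ proves the bound. ∎

### I. Proof of Theorem 3

The adversary runs the learner of Theorem 2 for sessions $1,\dots,T$. In session $j$, it makes a probe with distribution $\mu_j$ and stores the result. It then appends the parties' decisions and public records to $Y$. If a party accepts, the process stops, and later states $\rho_{j,x}$ are taken to be trivial.

By Assumption 2, until the process stops, the parties begin each session with only $K$ and a record contained in $Y$. Each probe is therefore independent of the stored memory given $K$ and $Y$, as Theorem 2 requires. Since $H(K)\le k$, there is a fixed $j\le T$ with
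$$\mathbb EV(\mu_j,\rho_j)\le2^{12}k/T .$$

Let $\mathcal E$ be the event that no party accepts before session $j$. Consider two adversaries that follow this process up to session $j$.

The first leaves session $j$ undisturbed. It has disturbed fewer than $T$ sessions, so availability gives
$$1-\varepsilon\le\Pr[\mathcal E^c]+\mathbb E\big[\mathbf 1_{\mathcal E}\,p(K,K)\big].$$

The second starts only $A$ in session $j$, and plays a mixed $B$ with distribution $\mu_j$ to the end. It starts only one party in each session, so any acceptance violates authenticity. Hence
$$\varepsilon\ge\Pr[\mathcal E^c]+\mathbb E\big[\mathbf 1_{\mathcal E}\,p(K,\mu_j)\big].$$

Subtract the two bounds, apply Lemma 6 conditional on $Y$, and use Jensen's inequality:
$$\frac12\le1-2\varepsilon\le r\sqrt{8\,\mathbb EV(\mu_j,\rho_j)}\le r\sqrt{2^{15}k/T}.$$
Thus $T\le2^{17}kr^2$. ∎
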